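# Beyond One Half: Minimax Regret and Query Complexity of Non-monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained maximization of a non-monotone submodular function on $n$ arms, both under stochastic full-bandit feedback and with exact value queries. Earlier algorithms guarantee half of the optimum, and a constant improvement is known to need exponentially many queries. We show how the best guarantee grows with the budget $T$. For every superpolynomial and subexponential $T$, the optimal approximation ratio is $\frac12+(1+o(1))\sqrt{\ln T/(2n)}$, and the minimax regret against the true optimum is $T\big(\frac12-(1+o(1))\sqrt{\ln T/(2n)}\big)$. We also find the sharp leading term for budgets close to exhaustive search, and bounds within a factor of two in between. In polynomial time, the optimal ratio is $\frac12+\Theta(\sqrt{\log n/n})$.

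## 1 Introduction

In a combinatorial bandit problem, an agent repeatedly selects a subset of $n$ arms. Under full-bandit feedback it observes one noisy reward for the whole subset. Since there are $2^n$ actions, learning depends on structure, and a common assumption is that of diminishing returns.

**Definition 1.** A function $f:2^\Omega\to\mathbb R$ is *submodular* if, for every $j\in\Omega$, the marginal $\partial_jf(S)=f(S\cup\{j\})-f(S\setminus\{j\})$ is nonincreasing in $S$.

We do not assume monotonicity, so the model covers graph cuts, diversity objectives and revenue net of costs. Fourati et al. (2023) gave the first algorithm for its stochastic version and asked for lower bounds and better upper bounds. Their theorem compares the agent with half of the optimum, while their experiments compare it with the optimum itself.

The factor $\frac12$ comes from the offline theory. It leaves a basic question unanswered, even without noise: *what fraction of the optimum can be secured with $T$ observations?*

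Let $H$ be the binary entropy in nats and let $I(p)=\ln2-H(p)$. Define $p=p(n,T)\in[0,\frac12]$ by
$$T=e^{nI(p)}.\tag{1}$$
The closest of $T$ random sets differs from the optimal set in about $pn$ arms. We show that $p$ also governs the fraction of the optimal value that is lost.

**Contributions:** The following results hold both for the minimax regret per round and for one minus the optimal ratio with $T$ exact queries. We call either quantity the *loss*. In i–iii, $n^{\omega(1)}\le T\le 2^n/n^{\omega(1)}$.

**i.** For $T=2^{o(n)}$, the loss is $\frac12-(1+o(1))\sqrt{\ln T/(2n)}$. Correspondingly, a $(\frac12+\varepsilon)$-approximation has query complexity $\exp\big((2+O(\varepsilon^{1/3}))\varepsilon^2n\big)$.

**ii.** For $T=2^{n-o(n)}$, the loss is $(1+o(1))p$.

**iii.** Throughout the range, the loss is between $(1-o(1))p$ and $(1+o(1))\frac{2p}{1+2p}$.

**iv.** A polynomial-time algorithm has ratio $\frac12+\Omega(\sqrt{\log n/n})$. No algorithm with polynomially many queries improves the order of the second term.

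**Related Work:** Feige et al. (2011) proved that a $(\frac12+\varepsilon)$-approximation needs $e^{\varepsilon^2n/8}$ queries. The double greedy algorithm of Buchbinder et al. (2015) attains $\frac12$. We know of no earlier algorithm matching the exponent $\varepsilon^2n$, even up to a constant. Our hard instance modifies the quadratic construction of Feige et al. so that it is also tight for ratios near one. Most of our work lies in the algorithms.

For stochastic bandits, Fourati et al. (2023) obtained $\frac12$-regret $\tilde O(nT^{2/3})$, and Zhou et al. (2025) added instance-dependent logarithmic bounds. Slack in the double greedy analysis was exploited by Zhou et al. and by Li et al. (2020), and we use it too. Roughgarden and Wang (2018) and Niazadeh et al. (2021) treat adversarial rewards.

For monotone functions under a cardinality constraint, Nemhauser and Wolsey (1978) studied the trade-off between queries and ratio. In that setting, Tajdini et al. (2024) studied minimax regret against a greedy benchmark, and Nikolaou and Terzi (2026) obtained $\sqrt T$ approximate regret efficiently.

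## 2 Problem Statement

Let $\Omega=\{1,\dots,n\}$. In round $t\le T$ the agent plays $S_t\subseteq\Omega$ and observes a reward in $[0,1]$. The rewards of a set $S$ are i.i.d. with mean $f(S)$, and only the mean $f$ is assumed submodular. Let $O$ maximize $f$, and write $\mathrm{OPT}=f(O)$. The minimax regret is
$$\mathcal R^*(n,T)=\inf_{\text{agents}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-f(S_t)\big).$$
Let $\alpha^*(n,T)$ be the best expected ratio that a randomized algorithm with $T$ exact value queries guarantees on all nonnegative submodular functions. The loss $\ell=\ell(n,T)$ stands for either $\mathcal R^*(n,T)/T$ or $1-\alpha^*(n,T)$.

We take $n$ sufficiently large. Hidden constants, including those in $n^{O(1)}$, are absolute. Sets are identified with indicator vectors. For $z\in[0,1]^n$, the notation $Z\sim z$ means that $Z$ contains each $j$ independently with probability $z_j$.

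The multilinear extension $F(z)=\mathbb E_{Z\sim z}f(Z)$ has gradient $\nabla F(z)=\mathbb E_{Z\sim z}\nabla f(Z)$, where $\nabla f=(\partial_jf)_j$. This gradient is nonincreasing in $z$. The restriction of $F$ to a box, rescaled to the cube, is again the multilinear extension of a submodular function with values in $[0,\mathrm{OPT}]$. We use three standard facts.

**(F1)** If $y\le z$ or $y\ge z$, then $F(y)\le F(z)+\langle\nabla F(z),y-z\rangle$.

**(F2)** For every chain of sets, some affine function $\mu\le F$ agrees with $f$ on the chain and on $\emptyset,\Omega$ (Edmonds, 1970). Its slopes are the marginals along a maximal chain extending the given one. They have $\ell_1$-norm at most $2\,\mathrm{OPT}$, because $\mu\le\mathrm{OPT}$ on the cube and $\mu(\frac12\mathbf 1)\ge0$.

**(F3)** If $\|z-O\|_\infty\le\lambda\le\frac12$, then $F(z)\ge(1-2\lambda)\mathrm{OPT}$. This follows from (F2) applied to the level sets of $z$.

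## 3 Proposed Algorithms

Our agents explore and then commit. During exploration, a value query to $S$ is answered by the average $\hat f(S)$ of the first $n^{12}$ rewards of $S$. It therefore suffices to design the following object.

**Definition 2.** An *$(\alpha,M)$-search* makes at most $n^{O(1)}M$ queries to a function $\hat f$. Whenever $\|\hat f-f\|_\infty\le n^{-5}$, it returns a set $S$ with $\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}-O(n^{-3})$.

### 3.1 Restarted greedy

The first search repeats double greedy with a new coin, chosen for the upper tail of the output value. It has a parameter $\gamma\in(0,\frac12]$. The coin $q(a,b)$ is constructed in Appendix A, and $M$ is given in Lemma 3.

> **Algorithm 1: Restarted greedy**
>
> Perform $\lceil n^4M\rceil$ independent runs, and return the output with the largest $\hat f$. A run starts from $X=\emptyset$, $Y=\Omega$, does the following for $j=1,\dots,n$, and outputs $X$.
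>
> 1. Set $a=\partial_j\hat f(X)+2n^{-5}$ and $b=-\partial_j\hat f(Y)+2n^{-5}$.
> 2. With probability $q(a,b)$ add $j$ to $X$. Otherwise remove $j$ from $Y$.

### 3.2 Crossover elimination

The sharp results come from a second search, in the spirit of the halving algorithm (Littlestone, 1988). It starts from a finite class $\mathcal H$ of hypotheses about $O$, with $\ln|\mathcal H|\le n^{O(1)}$. One hypothesis $h^*$ is true.

A hypothesis is deleted once the queries show that, if it were true, a good set would already have been seen. The search continues until every hypothesis, including $h^*$, is deleted. The evidence for a deletion is an averaged form of (F1).

**Definition 3.** Let $\pi$ be uniform on a nonempty $V\subseteq\mathcal H$. An *$(\alpha,M)$-probe* for $V$ consists of a known random experiment $P$, an event $\mathcal G$ in it, and a known distribution $\rho$ on sets. The experiment produces $h\in V$, a set $Z$, a direction $x\in[-1,1]^n$ and an offset $x_0\in[-n,n]$. With $\xi=x_0+\langle\nabla f(Z),x\rangle$, we require:

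- **(P1)** $P(h)\le2\pi(h)$ for all $h$.
- **(P2)** $\mathbb E\xi\le0$.
- **(P3)** If $P(h^*)>0$, then $\mathbb E[f(Z)+\xi\mid h=h^*]\ge\alpha\,\mathrm{OPT}-n^{-3}$.
- **(P4)** $P(\mathcal G)\ge1-n^{-9}$, and $P(h,Z,\mathcal G)\le M\pi(h)\rho(Z)$ for all $h,Z$.

Property (P4) lets one sample from $\rho$ test many hypotheses at once. Put $\epsilon=n^{-3}$ and $\theta=\epsilon/(8n)$. Call $h$ *regular* if $P(h)\ge\theta\pi(h)$ and $P(\mathcal G\mid h)\ge1-\theta$. Let $\hat\xi$ be $\xi$ computed from $\hat f$.

> **Algorithm 2: Crossover elimination**
>
> Start with $V=\mathcal H$. Repeat while $V\neq\emptyset$, for at most $1+\lceil(2/\theta)\ln|\mathcal H|\rceil$ phases:
>
> 1. Construct a probe for $V$.
> 2. Draw $Z_1,\dots,Z_N$ independently from $\rho$, where $N=n^{O(1)}M$. Query each $Z_i$ and its $n$ neighbors.
> 3. For every regular $h$, compute
> $$\hat\Xi(h)=\frac1N\sum_{i=1}^N\frac{\mathbb E_P[\hat\xi\,\mathbf 1_{\mathcal G}\mathbf 1_{Z=Z_i}\mid h]}{\rho(Z_i)},$$
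> and delete $h$ if $\hat\Xi(h)\le2\epsilon$.
>
> Return the queried set with the largest $\hat f$.

Both of our probes form $Z$ by mixing surviving hypotheses, which we call parents.

**The many-parent probe.** Here $\mathcal H=2^\Omega$ and $h^*=O$. Fix a large integer $m$, and set
$$c=\frac1m,\qquad\lambda=c^{1/3},\qquad q=\frac{1-c}2 .$$
Let $\beta$ be the average of the sets in $V$, and define
$$b_j=2\beta_j-1,\qquad r_j=\frac14+\frac{\beta_j}2,\qquad\delta_j=\frac{q|b_j|}{1+|b_j|}\le\frac14 .$$
The vector $r$ is the rounding that Trevisan (1998) used for directed cuts.

Let $\psi$ map coordinate $j$ of the cube increasingly and affinely onto $[0,1-\delta_j]$ if $b_j\ge0$, and onto $[\delta_j,1]$ otherwise. Put $\Lambda(y)=\lambda r+(1-\lambda)\psi(y)$. The experiment is as follows.

1. Draw $O_1,\dots,O_m$ independently from $\pi$. Let $h=O_1$, and let $\bar O$ be their average.
2. Let $y_j$ be $\bar O_j$ clipped to $[\beta_j-\lambda,\beta_j+\lambda]$. Set $v_j=(O_1)_j$ if $y_j=\bar O_j$, and $v_j=y_j$ otherwise.
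3. Draw $Z\sim\Lambda(y)$. Set $x=\frac12(\Lambda(v)-\Lambda(y))$ and $x_0=-\frac12\langle\hat g,O_1-\beta\rangle$.

The vector $\hat g\in[-1,1]^n$ is computed beforehand. It estimates the vector $g$ of Lemma 5.

**The two-parent probe.** Fix $\gamma\in(0,\frac12]$. A hypothesis is now a pair $(B,w)$ with $B\subseteq\Omega$ and $w\in\{0,n^{-4},2n^{-4},\dots,1\}^n$. Call $D\subseteq\Omega$ *light* for $(B,w)$ if, for both $E=B$ and $E=\Omega\setminus B$,
$$|D\cap E|=\lfloor\gamma|E|\rfloor\quad\text{and}\quad w(D\cap E)\le\gamma\,w(E).$$

1. Draw $h_1=(O_1,w_1)$ from $\pi$ and a uniform light set $D_1$ for it. Let $C=O_1\triangle D_1$.
2. Given $C$, draw an independent copy $(h_2,D_2)$ of $(h_1,D_1)$. Write $h_2=(O_2,w_2)$.
3. Let $L=O_1\cap(C\cup O_2)$, $J=O_2\setminus O_1$, $U=L\cup J$ and $k=|C\cap J|$. Let $Z$ be the union of $L$ and a uniform $k$-subset of $J$.
4. With probability $k/|J|$, read as zero if $J=\emptyset$, set $(h,S)=(h_2,U)$. Otherwise set $(h,S)=(h_1,L)$. Put $x=S-Z$ and $x_0=0$.

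**Remark 1.** A run of Algorithm 1 takes $O(n)$ queries and elementary operations. Algorithm 2 is efficient only in queries, since it stores exponentially many hypotheses.

## 4 Regret Analysis

We first prove the lower bound, then analyze the searches, and finally combine the lemmas in Theorem 1.

**Lemma 1.** For every $\gamma\in(0,\frac12]$, we have $\ell\ge\gamma\big(1-4nTe^{-nI(\gamma)}\big)$.

*Proof.* Suppose first that $n$ is even, and draw $O$ uniformly among the sets of size $n/2$. Let $\chi(s)=s^2/(4\gamma)$ for $|s|\le2\gamma$, and $\chi(s)=|s|-\gamma$ otherwise. Define
$$f_0(S)=1-\gamma-\chi\Big(\frac{2|S|}n-1\Big),\qquad f_O(S)=f_0(S)+\frac1\gamma\Big(\gamma-\frac{|S\triangle O|}n\Big)_+^2 .$$

As a function of $x=\frac2n|S\cap O|$ and $y=\frac2n|S\setminus O|$, the function $f_O$ is continuously differentiable and piecewise quadratic on the unit square. On the triangle $1-x+y\le2\gamma$ it equals
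$$1-\gamma+(\gamma-1+x)(\gamma-y)/\gamma .$$
Elsewhere it is a concave function of $x+y$. All second partial derivatives are nonpositive on each piece, so $f_O$ is submodular. Moreover $0\le f_0\le1-\gamma$ and $0\le f_O\le f_O(O)=1$.

A fixed set lies within distance $\gamma n$ of $O$ with probability at most $e^{nH(\gamma)}/\binom n{n/2}\le(n+1)e^{-nI(\gamma)}$. For odd $n$ we leave one arm unused. In both cases the probability is at most $2ne^{-nI(\gamma)}$.

Run the algorithm on $f_0$, with Bernoulli rewards in the bandit case. It plays, queries or outputs at most $T+1\le 2T$ sets, all independent of $O$. With probability at least $1-4nTe^{-nI(\gamma)}$, we have $f_O=f_0$ on all of them. On that event the coupled run on $f_O$ is identical, and all its sets have value at most $1-\gamma$. ∎

**Lemma 2.** If an $(\alpha,M)$-search exists and $T\ge n^KM$ for a sufficiently large constant $K$, then $\ell\le1-\alpha+O(n^{-2})$.

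*Proof.* For bandits, draw the first $n^{12}$ rewards of every set in advance. By Hoeffding's inequality, $\|\hat f-f\|_\infty\le n^{-5}$ except with probability $2^{n+1}e^{-2n^2}$. The search uses at most $T/n^2$ rounds, and the agent then plays its output.

For exact queries, divide $f$ by $f(\emptyset)+\sum_jf(\{j\})$, which lies between $\mathrm{OPT}$ and $(n+1)\mathrm{OPT}$. The additive error $O(n^{-3})$ becomes a relative error $O(n^{-2})$. ∎

**Lemma 3.** Algorithm 1 is a $\big(\frac1{1+2\gamma},M\big)$-search with
$$\ln M=nI(\gamma)+O\Big(\frac{1-2\gamma}\gamma\sqrt{n\ln n}\Big).$$

*Proof.* The numbers $a,b$ overestimate the true gains $\partial_jf(X)$ and $-\partial_jf(Y)$ by at most $4n^{-5}$. In particular $a+b\ge0$.

Let $q_0,q_1$ be as in Lemma 8 of Appendix A. Consider a *tilted* run that accepts $j$ with probability $q_1$ if $j\in O$, and with probability $q_0$ otherwise.

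Following Buchbinder et al. (2015), track $f((O\cup X)\cap Y)$. It falls by at most $a$ when $j\in O$ is rejected, by at most $b$ when $j\notin O$ is accepted, and is otherwise unchanged. By (5), its expected fall is at most $\gamma$ times the expected rise of $f(X)+f(Y)$, plus $4\gamma n^{-5}$. Summing over $j$, the tilted output satisfies
$$\mathrm{OPT}-\mathbb Ef(X)\le2\gamma\,\mathbb Ef(X)+2n^{-4}.$$
Since $f\le1$, the event $f(X)\ge\mathrm{OPT}/(1+2\gamma)-2n^{-3}$ has tilted probability at least $n^{-3}$.

The log-likelihood ratio of the tilted run to the actual run has $n$ increments. By Lemma 8, each has tilted conditional mean at most $I(\gamma)$ and range $O((1-2\gamma)/\gamma)$. By Azuma's inequality, the ratio exceeds $M$ with tilted probability at most $n^{-4}$.

An actual run thus achieves the event above with probability at least $(n^{-3}-n^{-4})/M$. All runs fail with probability $e^{-\Omega(n)}$. ∎

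**Lemma 4.** Suppose that, for every nonempty $V$, an $(\alpha,M)$-probe can be constructed with $n^{O(1)}$ queries and failure probability at most $2^{-n}$. Then Algorithm 2 is an $(\alpha,M)$-search.

*Proof.* Fix a phase, and let $\Xi(h)=\mathbb E[\xi\mid h]$.

*Estimation.* For regular $h$, property (P4) bounds the weight $W(Z)=P(Z,\mathcal G\mid h)/\rho(Z)$ by $M/\theta$. Also $\mathbb E_\rho W\le1$. Each summand of $\hat\Xi(h)$ is at most $3nW(Z_i)$ in absolute value, so its second moment is at most $9n^2M/\theta$. Its mean is within $2n\theta+2n^{-4}\le\epsilon/2$ of $\Xi(h)$.

By Bernstein's inequality, $N=n^{O(1)}M$ samples give $|\hat\Xi(h)-\Xi(h)|\le\epsilon$ for all regular $h$, except with probability $2^{-n}$.

*Progress.* Since $\Xi\ge-2n$, property (P2) gives $P(\Xi(h)\le\epsilon)\ge\epsilon/(2n+\epsilon)\ge3\theta$. The hypotheses that are not regular have $P$-mass at most $\theta+n^{-9}/\theta\le2\theta$. So the deleted hypotheses have $P$-mass at least $\theta$. By (P1), they form at least a $\theta/2$ fraction of $V$. Hence $V$ becomes empty within the allowed number of phases.

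*Correctness.* When the estimates are accurate, $h^*$ can be deleted only if it is regular and $\Xi(h^*)\le3\epsilon$. This condition is determined before the $Z_i$ are drawn. Under it, (P3) gives $\mathbb E[f(Z)\mid h^*]\ge\alpha\,\mathrm{OPT}-4\epsilon$.

The sets of value at least $\alpha\,\mathrm{OPT}-5\epsilon$ then have conditional probability at least $\epsilon$ given $h^*$. Their $\rho$-probability is therefore at least $(\epsilon-\theta)\theta/M$, and the sample contains one of them except with probability $2^{-n}$. A union bound over the phases finishes the proof. ∎

In the many-parent probe, exchangeability of the parents will give (P2). The difficulty is (P3), because mixing pulls different coordinates of $O$ toward different values $\beta_j$. The map $\Lambda$ compensates for this.

For $s\in[0,2]$, define the chain $C_s=\{j:\tau_j\le s\}$, where
$$\tau_j=q-qb_j\ \ (j\in O),\qquad\tau_j=2-q-qb_j\ \ (j\notin O).$$
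Its average is
$$\frac12\int_0^2C_s\,ds=(1-q)O+q\beta .\tag{2}$$

**Lemma 5.** For $m\ge8$, there is $g\in[-1,1]^n$ such that
$$\int_0^2F(\Lambda(C_s))\,ds\ \ge\ (1+c-9c^{4/3})\,\mathrm{OPT}+\langle g,O-\beta\rangle .$$
Given $\beta$, the vector $g$ can be estimated to $\ell_1$-error $n^{-3}$ with $n^{O(1)}$ queries and failure probability $2^{-n}$.

*Proof.* **Step 1: a short continuous double greedy.** Put
$$\Phi(t)=F(tr+(1-t)O)+\tfrac12F(tr)+\tfrac12F(tr+(1-t)\mathbf 1).$$
Let $A_j(t)=\partial_jF(tr)$ and $B_j(t)=\partial_jF(tr+(1-t)\mathbf 1)$. The $j$th derivative of $F$ at $tr+(1-t)O$ lies in $[B_j,A_j]$. Writing $o_j=\mathbf 1[j\in O]$, we get
$$\begin{aligned}\Phi'(t)&\ge\sum_j\Big[\Big(\frac{r_j}2-o_j(1-r_j)\Big)A_j+\Big((1-o_j)r_j-\frac{1-r_j}2\Big)B_j\Big]\\&=\sum_j\Big[\frac{b_j^2}8(A_j-B_j)-(o_j-\beta_j)\big((1-r_j)A_j+r_jB_j\big)\Big].\end{aligned}$$
The gap $A_j-B_j$ is nonincreasing in $t$. Set $\Gamma_j=A_j(\lambda)-B_j(\lambda)\ge0$ and $g'_j=-\int_0^\lambda\big((1-r_j)A_j+r_jB_j\big)dt$. Since $\Phi(0)\ge\mathrm{OPT}$,
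$$\Phi(\lambda)\ge\mathrm{OPT}+\frac\lambda8\sum_jb_j^2\Gamma_j+\langle g',O-\beta\rangle .\tag{3}$$

Because $r_j\ge\frac14$, we have $\sum_jA_j(\lambda)\le\sum_j\partial_jF(\frac\lambda4\mathbf 1)$. By (F1) with $y=0$, this is at most $4\,\mathrm{OPT}/\lambda$. The same bound holds for $-\sum_jB_j(\lambda)$, so
$$\sum_j\Gamma_j\le8\,\mathrm{OPT}/\lambda .\tag{4}$$

**Step 2: deforming a chain.** Let $G(y)=F(\lambda r+(1-\lambda)y)$. Start from the increasing path $y(s)$ whose $j$th coordinate jumps from $0$ to $1$ at time $q$ if $j\in O$, and at time $2-q$ otherwise. By (F3),
$$\int_0^2G(y(s))\,ds=(1-c)\Phi(\lambda)+2c\,G(O)\ge(1-c)\Phi(\lambda)+2c(1-2\lambda)\mathrm{OPT}.$$
Replace the coordinates of $y(s)$ by those of $\psi(C_s)$, one at a time, *in increasing order of $|b_j|$*.

Consider the replacement of a coordinate $j$ with $b=b_j\ge0$. Write $\delta=\delta_j$ and $u=1-\delta$, and note that $uqb=\delta(1+b-qb)$.

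The function $D(s)=\partial_jG(y(s))$ is nonincreasing and does not depend on coordinate $j$. By the order of replacement, every other coordinate has jumped by time $2-q+qb$. After that time $D(s)$ equals $D^*$, the derivative at the top corner of the current box. This corner does not depend on $O$. Also $0\le D(s)-D^*\le\Gamma_j$.

If $j\in O$, multilinearity shows that the integral changes by
$$\begin{aligned}u\int_{q-qb}^qD-\delta\int_q^2D&\ge D^*\big[uqb-\delta(2-q)\big]+(D(q)-D^*)\big[uqb-\delta(2-2q+qb)\big]\\&=-(1+c)\delta D^*(1-\beta_j)-c\delta(1-b)(D(q)-D^*).\end{aligned}$$
If $j\notin O$, it changes by
$$\begin{aligned}u\int_{2-q-qb}^{2-q}D-\delta\int_{2-q}^2D&\ge D^*\big[uqb-\delta q\big]+(D(2-q)-D^*)\,qb\,(u-\delta)\\&\ge(1+c)\delta D^*\beta_j .\end{aligned}$$
In both cases the change is at least $g''_j(o_j-\beta_j)-\frac c2|b_j|\Gamma_j$, where $g''_j=-(1+c)\delta_jD^*$.

The case $b_j<0$ follows by complementing all sets and reversing time. It gives the same bound, with $D^*$ taken at the bottom corner.

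**Step 3: summation.** Let $g=(1-c)g'+g''$, so that $\|g\|_\infty\le\lambda+\frac12\le1$. By (3) and Step 2,
$$\int_0^2F(\Lambda(C_s))\,ds\ge(1+c-4c\lambda)\mathrm{OPT}+\sum_j\Big(\frac\lambda{10}b_j^2-\frac c2|b_j|\Big)\Gamma_j+\langle g,O-\beta\rangle .$$
Each coefficient of $\Gamma_j$ is at least $-5c^2/(8\lambda)$. By (4), the sum is at least $-5c^2\lambda^{-2}\,\mathrm{OPT}$. The choice $\lambda=c^{1/3}$ gives the inequality.

Finally, $g_j$ is a weighted integral of $\partial_jF$, of total weight at most one, over points determined by $\beta$. Sampling estimates it to within $n^{-4}$. ∎

**Lemma 6.** For all $m$ above an absolute constant, and $\|\hat g-g\|_1\le n^{-3}$, the many-parent experiment is an $(\alpha,M)$-probe with
$$\alpha=\frac12+\frac1{2m}-\frac5{m^{4/3}},\qquad\ln M=\big(1+O(m^{-1/3})\big)\frac n{2m^2}+O\Big(\frac{\sqrt{n\ln n}}m\Big).$$

*Proof.* Property (P1) holds because $h$ has law $\pi$.

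**(P2).** Condition on the multiset of parents. This determines $y$ and the clipped coordinates. The parent $O_1$ is then independent of $Z$ and has mean $\bar O$. Hence $\mathbb E\langle\nabla f(Z),x\rangle=0$. Also $\mathbb Ex_0=0$.

**(P3).** Let $\mu$ be given by (F2) for $F\circ\Lambda$ and the chain $(C_s)$. Put $z=\Lambda(y)$. Two applications of (F1) give
$$F(z)+\langle\nabla F(z),x\rangle\ge\frac{F(\Lambda(y\wedge v))+F(\Lambda(y\vee v))}2\ge\mu\Big(\frac{y+v}2\Big).$$

Now condition on $O_1=O$. Without clipping, $(y+v)/2$ would equal $(\bar O+O)/2$, whose mean is $(1-q)O+q\beta$. By Hoeffding's inequality, each coordinate is clipped with probability at most $2e^{-m^{1/3}}$. Using (2) and the bound on the slopes of $\mu$,
$$\mathbb E\big[f(Z)+\langle\nabla f(Z),x\rangle\mid O_1=O\big]\ge\frac12\int_0^2F(\Lambda(C_s))\,ds-4e^{-m^{1/3}}\mathrm{OPT}.$$
Apply Lemma 5. The offset $x_0$ cancels its linear term up to $n^{-3}$, which proves (P3).

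**(P4).** Define $z'$ like $z$, but with $O_1$ replaced by $\frac12\mathbf 1$. Let $\rho$ be the law of $Z'\sim z'$, averaged over $O_2,\dots,O_m$. Put $a=1-q\le\frac35$ and
$$\Delta_j=1-\delta_j=\frac{1+a|b_j|}{1+|b_j|}\ge\frac34 .$$
Then $|z_j-z'_j|\le c\Delta_j/2$. Both $z_j$ and $z'_j$ lie within $2\lambda$ of $\psi(\beta)_j=(1+ab_j)/2$.

For $b\in[0,1]$ and $a\le\frac35$, we have $(1-ab)(1+b)^2\ge1+ab$. This gives $1-a^2b_j^2\ge\Delta_j^2$. So $t(1-t)\ge\Delta_j^2/4-2\lambda$ for every $t$ between $z_j$ and $z'_j$. By Taylor's theorem, the Bernoulli divergence satisfies
$$\mathrm{KL}(z_j\|z'_j)\le\frac{(c\Delta_j/2)^2}{2(\Delta_j^2/4-2\lambda)}=(1+O(\lambda))\frac{c^2}2 .$$

Given the parents, the log-likelihood ratio of $Z\sim z$ to $Z\sim z'$ is a sum of independent terms. Their means are these divergences, and their ranges are $O(c)$. Let $\mathcal G$ be the event that the ratio is at most $M$. Hoeffding's inequality gives $P(\mathcal G)\ge1-n^{-9}$. Averaging over $O_2,\dots,O_m$ gives $P(h,Z,\mathcal G)\le M\pi(h)\rho(Z)$. ∎

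**Lemma 7.** For a suitable $h^*$, the two-parent experiment is a $(1-\gamma,M)$-probe with $M=n^{O(1)}2^{\gamma n}e^{nI(\gamma)}$.

*Proof.* Property (P1) holds because both parents have law $\pi$.

**(P2).** Condition on $h_1,h_2,C$. Let $\phi(i)$ be the average of $f(L\cup A)$ over the $i$-subsets $A$ of $J$. Submodularity makes $\phi$ concave. If $k\in\{0,|J|\}$, then $\xi=0$.

Otherwise, $\xi$ has mean $-k(\phi(k)-\phi(k-1))$ when $S=L$, and mean $(|J|-k)(\phi(k+1)-\phi(k))$ when $S=U$. Its overall mean is
$$\frac{k(|J|-k)}{|J|}\big(\phi(k+1)-2\phi(k)+\phi(k-1)\big)\le0 .$$

**(P3).** Apply (F2) to a chain containing $O$. Since $\mu$ is maximized at $O$, it has the form $\mu(S)=\mathrm{OPT}-w^*(S\triangle O)$ with $w^*\ge0$. Nonnegativity at $\emptyset$ and $\Omega$ gives $w^*(O)\le\mathrm{OPT}$ and $w^*(\Omega\setminus O)\le\mathrm{OPT}$. Let $h^*=(O,w)$, where $w$ rounds $w^*$ down to the grid.

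By construction, $L\subseteq O_1$ and $O_1\setminus L\subseteq D_1$. Likewise $U\supseteq O_2$ and $U\setminus O_2\subseteq D_2$. So if $h=h^*$, lightness gives $w(S\triangle O)\le\gamma\,\mathrm{OPT}$. The sets $S$ and $Z$ are comparable, and (F1) yields
$$f(Z)+\xi\ge f(S)\ge(1-\gamma)\mathrm{OPT}-n^{-3}.$$

**(P4).** In any cyclic ordering of a nonempty set $E$, some interval of length $\lfloor\gamma|E|\rfloor$ has weight at most $\gamma w(E)$. So at least a $1/n$ fraction of the subsets of that size do. The number $N_h$ of light sets for $h$ is therefore at least $e^{nH(\gamma)}/n^{O(1)}$.

Let $\nu$ be the law of $C$, and let $\mathcal G=\{\nu(C)\ge n^{-9}2^{-n}\}$. Then $P(\mathcal G)\ge1-n^{-9}$. On $\mathcal G$,
$$P(h_1,h_2,C)\le\frac{\pi(h_1)\pi(h_2)}{N_{h_1}N_{h_2}\nu(C)}\le n^{O(1)}2^ne^{-2nH(\gamma)}\pi(h_1)\pi(h_2).$$

Fix $h_1,h_2,Z$. Let $s=|Z\triangle O_2|$, and let $d\le\gamma n$ be the size of the light sets for $h_2$. We count the compatible sets $C$.

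- On $O_1\setminus O_2$, the set $C$ agrees with $Z$.
- On $J$ there are at most $\binom{|J|}k$ choices, where $k=|Z\cap J|$. This cancels the probability $1/\binom{|J|}k$ of drawing $Z$.
- On $O_1\triangle O_2$, the set $C$ differs from $O_2$ in exactly $s$ places. So it differs from $O_2$ in $d-s$ of the remaining places, of which there are at most $n-s$.

The last item allows at most
$$\binom{n-s}{d-s}=\binom nd\binom ds\Big/\binom ns\le e^{nH(\gamma)}2^{\gamma n}\Big/\binom ns$$
choices. Define the probability distribution
$$\rho(Z)=\sum_{h=(B,w)\in V}\frac{\pi(h)}{(n+1)\binom n{|Z\triangle B|}} .$$
Summing over $h_2$ gives $P(h_1,Z,\mathcal G)\le n^{O(1)}2^{\gamma n}e^{nI(\gamma)}\pi(h_1)\rho(Z)$. The same count with $s=|Z\triangle O_1|$ bounds $P(h_2,Z,\mathcal G)$. Adding the two bounds proves (P4). ∎

We can now state the main result.

**Theorem 1.** Let $\ell$ be either $\mathcal R^*(n,T)/T$ or $1-\alpha^*(n,T)$, and define $p$ by (1). Let $n\to\infty$ with $n^{\omega(1)}\le T\le2^n/n^{\omega(1)}$.

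**(a)** If $T=2^{o(n)}$, then
$$\ell=\frac12-(1+o(1))\sqrt{\frac{\ln T}{2n}} .$$

**(b)** If $T=2^{n-o(n)}$, then $\ell=(1+o(1))\,p$.

**(c)** In all cases, $(1-o(1))\,p\le\ell\le(1+o(1))\dfrac{2p}{1+2p}$.

Moreover, there is a constant $K'$ such that $\frac12-\ell=\Theta(\sqrt{\ln T/n})$ uniformly over $n^{K'}\le T\le2^n$. Algorithm 1 attains this order in time $n^{O(1)}T$.

*Proof.* Fix a small constant $\eta>0$. In each part we let $\eta\to0$ at the end.

(a) Apply Lemma 1 with $\gamma=\frac12-(1+\eta)\sqrt{\ln T/(2n)}$. Pinsker's inequality gives $e^{nI(\gamma)}\ge T^{(1+\eta)^2}$, so $\ell\ge\gamma-n^{-\omega(1)}$.

For the upper bound, take $m=\lceil(1+\eta)\sqrt{n/(2\ln T)}\rceil$, which tends to infinity. Since $\ln n=o(\ln T)$, Lemma 6 gives $\ln M\le(1+o(1))(1+\eta)^{-2}\ln T$. Hence $T\ge n^KM$ for large $n$. Lemmas 2, 4, 5 and 6 yield $\ell\le\frac12-\frac{1-o(1)}{2m}$.

(b) Here $p\to0$ and $nH(p)=\ln(2^n/T)=\omega(\ln n)$. In particular $p\ge1/n$ for large $n$. Also $H((1\pm\eta)p)=(1\pm\eta+o(1))H(p)$ and $p=o(H(p))$.

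Lemma 1 with $\gamma=(1-\eta)p$ gives $\ell\ge(1-\eta-o(1))p$. For $\gamma=(1+\eta)p$, the value of $M$ in Lemma 7 satisfies $\ln(T/M)\ge(\eta-o(1))nH(p)=\omega(\ln n)$. Lemmas 2 and 4 then give $\ell\le(1+\eta+o(1))p$.

(c) Passing to a subsequence, assume $p\to p_0$. If $p_0=0$, use (b). Otherwise apply Lemma 1 with $\gamma=(1-\eta)p_0$, and Lemmas 2 and 3 with $\gamma=\min\{p_0+\eta,\frac12\}$.

For the last claim, take $\gamma=\frac12-\kappa\sqrt{\ln T/n}$ in Lemma 3. For a small constant $\kappa>0$, we have $\gamma\ge\frac14$ and $M\le\sqrt T$. With $K'=2K$, Lemma 2 gives $\frac12-\ell\ge\frac\kappa2\sqrt{\ln T/n}-O(n^{-2})$. Conversely, apply Lemma 1 with $\gamma=\frac12-\sqrt{2\ln T/n}$ if this is positive, and use $\ell\ge0$ otherwise. ∎

**Remark 2.** The lemmas can also be read at a fixed ratio.

- For a small constant $\varepsilon$, take the largest $m$ with $\frac1{2m}-5m^{-4/3}>\varepsilon$ in Lemma 6. Together with Lemma 1, this places the query complexity of ratio $\frac12+\varepsilon$ between $e^{2\varepsilon^2n-o(n)}$ and $e^{(2+O(\varepsilon^{1/3}))\varepsilon^2n}$.
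- For a constant $\gamma<\frac12$, Lemmas 1 and 7 place the query complexity of ratio $1-\gamma$ between $e^{nI(\gamma)-o(n)}$ and $2^{\gamma n}e^{nI(\gamma)+o(n)}$.

## 5 Conclusion

We related the best guarantee for non-monotone submodular maximization to the number of observations. The resulting asymptotic formulas are the same for noisy bandit feedback and for exact queries. They are sharp, including the leading constant, at subexponential budgets and near exhaustive search.

Two questions remain. For constant $p\in(0,\frac12)$, we determine the loss only within the factor $2/(1+2p)$, and we do not know whether it equals $p+o(1)$. Also, the sharp constants use unrestricted computation, and we have not tried to reduce the polynomial overheads. At subexponential budgets, our guarantee for the efficient algorithm is half of the optimal gain over $\frac12$.

## Appendix A: Additional Lemma and Proof

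**Lemma 8.** Let $\gamma\in(0,\frac12]$ and $a+b\ge0$. There are probabilities $q_0\le q\le q_1$, with $q=q(a,b)$, such that
$$(1-q_1)a\le\gamma\big(q_1a+(1-q_1)b\big),\qquad q_0b\le\gamma\big(q_0a+(1-q_0)b\big),\tag{5}$$
and $\mathrm{KL}(q_i\|q)\le I(\gamma)$ for $i=0,1$. Either the three probabilities are equal, or they lie in $[\gamma/2,1-\gamma/2]$ and $q_1-q_0\le1-2\gamma$.

*Proof.* If $b\le\gamma a$, then $a\ge0$, and we take all three probabilities to be $1$. If $a\le\gamma b$, we take all three to be $0$. In the remaining case $a,b>0$, and by symmetry we may assume $a\ge b$.

Write $\gamma=\sin^2\omega$, $1-q_1=\sin^2\omega_1$ and $q_0=\sin^2\omega_0$, with angles in $(0,\pi/2]$. The conditions (5) become
$$\cot^2\omega_1\ge\frac1\gamma-\frac ba,\qquad\cot^2\omega_0\ge\frac1\gamma-\frac ab .$$
Choose $\omega_1\le\omega$ to give equality in the first, and put $\omega_0=2\omega-\omega_1$. Convexity of $\cot^2$ gives
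$$\cot^2\omega_0\ge2\cot^2\omega-\cot^2\omega_1=\frac1\gamma-2+\frac ba\ge\frac1\gamma-\frac ab .$$
We also have $q_0\ge\gamma$, $1-q_1\ge\gamma/(1+\gamma)$, and $q_1-q_0=\cos(2\omega)\cos(\omega_0-\omega_1)\in[0,1-2\gamma]$. Furthermore,
$$\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}=\sin2\omega=2\sqrt{\gamma(1-\gamma)}=:\zeta .$$

Choose $q=\sigma q_1+(1-\sigma)q_0$, with $\sigma\in[0,1]$, so that the two divergences are equal. Their common value is the mutual information between a bit $i\sim\mathrm{Bernoulli}(\sigma)$ and a sample from $\mathrm{Bernoulli}(q_i)$.

Define $\Theta$ on $[0,1]$ by $\Theta\big(2\sqrt{t(1-t)}\big)=H(t)$. This function, which also appears in Wootters (1998), is increasing and convex because $\Theta'(1/\cosh u)=u/\sinh u$.

Let $s=2\sqrt{\sigma(1-\sigma)}$, and let $\sigma'$ be the posterior probability that $i=1$. Bayes' rule gives $\mathbb E\big[2\sqrt{\sigma'(1-\sigma')}\big]=s\zeta$. By Jensen's inequality, the mutual information is at most $\Theta(s)-\Theta(s\zeta)$. This expression is nondecreasing in $s$, so it is at most $\Theta(1)-\Theta(\zeta)=I(\gamma)$. ∎
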